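\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\FP}[1]{\mathtt{#1}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\Ch}{\mathbf{Ch}}
\newcommand{\Sym}{\mathbf{Sym}}
\newcommand{\Bij}{\mathbf{Bij}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\To}{\Rightarrow}
\newcommand{\Horn}{\ensuremath{\textit{Horn-}\mathcal{ALCHI}}}

\begin{document}

\title{Homomorphism Preservation for Tame Transitive Closure Logic and Core GQL Rewritings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Homomorphism Preservation for Tame Transitive Closure Logic}
\institute{}
\maketitle

\begin{abstract}
The graph query language GQL combines nested repetition with the negation of relational algebra.
We ask whether this negation is needed to rewrite ontology-mediated queries.
We study \emph{tame} formulas of transitive closure logic, in which negation is unrestricted outside closures, while inside a closure a negated subformula with two or more free variables may not lie under a second negation.
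Tame formulas with unary closures subsume Core GQL over graphs without property values.
We prove that every such formula that is preserved under homomorphisms of finite structures is equivalent, over finite structures, to an existential positive one, whose closures may mention outer variables.
The same holds for closures of any arity, without raising the arity, if the query is definable in monadic second-order logic.
This yields an exact characterisation, by a game, of the \Horn{} atomic queries that have a tame rewriting.
\end{abstract}

\section{Introduction}
\label{section:introduction}

An ontology-mediated query asks for the facts that follow from a database together with a set of rules.
One way to answer it is to compile the rules into a \emph{rewriting}, which an ordinary database engine then evaluates.
The standard GQL is an attractive target because it offers recursion along paths.
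Carral, Gruson, and Mani\`ere~\cite{cgm} give a sufficient condition for rewriting atomic queries of the Description Logic \Horn{} into a positive fragment of GQL, and they ask which of these queries have no GQL formulation at all.

\begin{example}
\label{example:positive}
The following \Horn{} rules raise alerts about software services.
\begin{gather*}
\FP{Dep}(x,y)\wedge\FP{Risk}(y)\to\FP{Risk}(x)
\qquad
\FP{Risk}(x)\wedge\FP{Open}(x)\to\FP{Alert}(x)\\
\FP{Calls}(x,y)\wedge\FP{Alert}(y)\to\FP{Open}(x)
\end{gather*}
The query for $\FP{Alert}$ does not meet the condition of~\cite{cgm}.
It nevertheless has the rewriting $\textit{alert}(x)$ below, which nests one transitive closure inside another.
\begin{align*}
\textit{risk}(x)&=\exists y.\,\FP{Dep}^*(x,y)\wedge\FP{Risk}(y)\\
\textit{stop}(x)&=\FP{Alert}(x)\vee\big(\textit{risk}(x)\wedge\FP{Open}(x)\big)\\
\textit{alert}(x)&=\textit{stop}(x)\vee\exists y.\,[\TC_{u,v}\ \textit{risk}(u)\wedge\FP{Calls}(u,v)](x,y)\wedge\textit{stop}(y)
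\end{align*}
\end{example}

To show that a query has no GQL formulation, it is not obviously enough to exclude positive formulas like this one, since GQL also has negation.
For first-order (FO) rewritings the issue is settled.
Ontology-mediated queries are closed under homomorphisms, and Rossman~\cite{rossman08} proved that an FO query with this property on finite structures is existential positive.
In the presence of recursion the corresponding statement can fail: some homomorphism-closed query of least fixed-point logic is not definable in Datalog~\cite{dawar-kreutzer}.
Moreover, a formula may be closed under homomorphisms only because databases are finite.

\begin{example}
\label{example:negative}
Over finite databases, $\textit{risk}(x)$ is equivalent to
\[
\exists y.\,\FP{Dep}^*(x,y)\wedge\FP{Risk}(y)\wedge\neg\exists z.\big(\FP{Dep}^+(y,z)\wedge\FP{Risk}(z)\wedge\neg\FP{Dep}^+(z,y)\big),
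\]
because one can choose $y$ maximal among the reachable $\FP{Risk}$ nodes.
This formula holds in a single $\FP{Risk}$ node, but fails on an infinite $\FP{Dep}$-path of such nodes.
Hence arguments that pass through infinite structures do not apply to it.
\end{example}

\paragraph{Contributions.}
We prove a homomorphism preservation theorem for a logic that has both nested recursion and negation.
Write $\TC^k$ for FO logic with transitive closures over $k$-tuples.
A formula is \emph{tame} if, within each closure, no negated subformula with two or more free variables lies under a second negation.
It is \emph{positive} if it uses neither negation nor universal quantification.
Inside a closure, tame formulas may thus use joins, inequalities, outer variables, negated positive subqueries, and arbitrarily nested negation on single nodes.
Outside closures they may use all of FO logic.
The relation $\To_d$ below is a $d$-round game on sequences of $k$-tuples, defined in Section~\ref{section:preliminaries}, and MSO is monadic second-order logic.

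\begin{theorem}
\label{theorem:main}
Let $k\geq1$, and let $\Q$ be a query over finite structures that is closed under homomorphisms and MSO-definable.
The following are equivalent:
\begin{enumerate}
\item $\Q$ is defined by a tame $\TC^k$ formula.
\item $\Q$ is closed under $\To_d$ for some $d$.
\item $\Q$ is defined by a positive $\TC^k$ formula.
\end{enumerate}
For $k=1$, Items 1 and 3 are equivalent without assuming MSO-definability.
\end{theorem}

The proof has two steps.
In Section~\ref{section:formulas-to-games}, we turn a winning strategy in the game into two finite structures that a tame formula cannot distinguish.
The construction uses products, and therefore needs a game that respects the exact length of every sequence.
This game distinguishes infinitely many structures, so it does not by itself yield a finite formula.
In Section~\ref{section:games-to-formulas}, we obtain one by folding long sequences into cycles, with the help of a finite semigroup.

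In Section~\ref{section:rewritings}, we apply the theorem to Core GQL~\cite{core-gql} over graphs without property values, and to ontology-mediated queries.
Section~\ref{section:related} discusses earlier work, and Section~\ref{section:conclusions} lists what remains open.
The proofs of four auxiliary lemmas are in the appendix.

\section{Preliminaries}
\label{section:preliminaries}

\paragraph{Structures and Queries.}
Signatures are finite and relational, without nullary symbols.
Structures are finite and non-empty.
A \emph{pointed structure} $(A,\vec a)$ is a structure with a tuple of its elements, possibly with repetitions.
A \emph{query} is an isomorphism-closed class of pointed structures with tuples of a fixed length.
It is \emph{closed under} a relation $\rho$ if it contains $(B,\vec b)$ whenever it contains some $(A,\vec a)$ with $(A,\vec a)\mathrel\rho(B,\vec b)$.
Closure under homomorphisms refers to homomorphisms that map $\vec a$ to $\vec b$.
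A \emph{conjunctive query} (CQ) is a formula built from $\top$, relational atoms, and equalities by $\wedge$ and $\exists$.

\paragraph{Transitive Closure Logic.}
We fix $k\geq1$.
A \emph{chain} in a structure is a sequence $\vec c_0,\dots,\vec c_m$ of $k$-tuples of elements with $m\geq1$.
Formulas of $\TC^k$ are built from $\top$, $\bot$, relational atoms, and equalities by $\wedge$, $\vee$, $\neg$, $\exists$, and \emph{closures} $[\TC_{\vec x,\vec y}\,\psi](\vec s,\vec t)$, where all four tuples have length $k$.
Such a closure holds if some chain from $\vec s$ to $\vec t$ satisfies $\psi(\vec c_{i-1},\vec c_i)$ for all $i$.
The body $\psi$ may have free variables besides $\vec x$ and $\vec y$, which we call \emph{outer variables}.
The \emph{rank} of a formula is the nesting depth of its quantifiers and closures.
Every $\TC^1$ formula is equivalent to an MSO formula, since reachability is MSO-definable.

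\begin{definition}
A formula is
\begin{itemize}
\item \emph{positive} if it contains no negation;
\item \emph{basic} if each of its subformulas $\neg\psi$ has at most one free variable;
\item a \emph{pattern} if $\psi$ is basic for each of its subformulas $\neg\psi$; and
\item \emph{tame} if each closure that occurs in it is a pattern.
\end{itemize}
\end{definition}

The formula in Example~\ref{example:negative} is tame, but it is not a pattern.

\paragraph{Chain Games.}
We write $(X,\vec x)\To_0(Y,\vec y)$ if the two tuples have the same length and every relational atom or equality that holds among entries of $\vec x$ also holds among the corresponding entries of $\vec y$.

\begin{definition}
Let $\rho$ be a relation between pointed structures.
We define three subrelations of $\rho$.
A pair with $(X,\vec x)\mathrel\rho(Y,\vec y)$ belongs to
\begin{itemize}
\item $\Ch(\rho)$ if for every chain $\vec c_0,\dots,\vec c_m$ in $X$ there is a chain $\vec d_0,\dots,\vec d_m$ in $Y$ such that $(X,\vec x\,\vec c_{i-1}\vec c_i)\mathrel\rho(Y,\vec y\,\vec d_{i-1}\vec d_i)$ for all $1\leq i\leq m$;
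\item $\Sym(\rho)$ if also $(Y,\vec y)\mathrel\rho(X,\vec x)$; and
\item $\Bij(\rho)$ if there is a bijection $f\colon X\to Y$ with $(X,\vec x\,x)\mathrel\rho(Y,\vec y\,f(x))$ for all $x\in X$.
\end{itemize}
A \emph{game relation} is a relation obtained from $\To_0$ by these operators.
We write $\To_d$ for $\Ch^d(\To_0)$.
\end{definition}

We say that $\rho$ \emph{preserves} a formula from $X$ to $Y$ if, whenever $(X,\vec x)\mathrel\rho(Y,\vec y)$ and the formula holds of some entries of $\vec x$, it holds of the corresponding entries of~$\vec y$.

\begin{lemma}
\label{lemma:games}
Let $\rho$ be a game relation.
\begin{enumerate}
\item The relation $\rho$ is reflexive, transitive, and invariant under isomorphisms.
It is maintained when entries are reordered, repeated, or dropped in both tuples.
\item If $h\colon X\to Y$ is a homomorphism, then $(X,\vec x)\To_d(Y,h(\vec x))$ for all $d$.
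\item If $\rho$ preserves all formulas of a set $\Phi$ from $X$ to $Y$, then $\Ch^n(\rho)$ preserves from $X$ to $Y$ every formula built from atoms and $\Phi$ by $\wedge$, $\vee$, and at most $n$ nested existential quantifiers and closures.
\end{enumerate}
\end{lemma}

\section{From Tame Formulas to Chain Games}
\label{section:formulas-to-games}

This section proves the following result, which does not need MSO-definability.

\begin{theorem}
\label{theorem:formulas-to-games}
If the query defined by a tame $\TC^k$ formula is closed under homomorphisms, then it is closed under $\To_d$ for some $d$.
\end{theorem}

We fix such a formula $\varphi$ and a bound $n\geq1$ on its rank.
A \emph{test} is a basic subformula of $\varphi$ with at most one free variable, and its \emph{depth} is the nesting depth of its negations.
Let $t$ be larger than the depth of every test.

We also fix structures $A$ and $B$.
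Given a winning position of the game from $A$ to $B$, we will build two structures that agree on $\varphi$, such that $A$ maps to the first and the second maps to $B$.

\subsection{Coloured Structures}

A \emph{coloured structure} is a structure $X$ with a homomorphism $c\colon X\to A$.
We treat the colours as additional unary predicates, so game relations and homomorphisms between coloured structures respect them.
The structure $A$ is coloured by the identity.
The structure $B$ has no colours, and statements that involve $B$ ignore them.

For a non-empty set $U\subseteq A$, a \emph{$U$-structure} is a coloured structure with exactly one element of each colour $u\in U$.
We call this element $u$ as well.

\begin{definition}
We use three operations on coloured structures.
\begin{itemize}
\item The \emph{product} $X\times Z$ consists of the pairs of elements of equal colour.
A fact holds in it if it holds in both components.
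\item The \emph{sum} of finitely many $U$-structures $X_i$ is obtained from their disjoint union by identifying all copies of $u$, for each $u\in U$.
We fix some $u_0\in U$ and let $\pi_i$ be the map from the sum to $X_i$ that fixes $X_i$ and sends all other elements to $u_0$.
\item A \emph{decoration} is a family $P=(P_a)_{a\in A}$ of coloured structures, where $P_a$ has a distinguished \emph{root} of colour $a$.
The coloured structure $X[P]$ is obtained by attaching to each $x\in X$ a fresh copy of $P_{c(x)}$, whose root is identified with $x$.
We write $(x,p)$ for the element $p$ of this copy and call $(c(x),p)$ its \emph{position}.
\end{itemize}
\end{definition}

Products and sums of $U$-structures are $U$-structures, and $A\times Z$ is isomorphic to $Z$.
We write $\vec x\otimes\vec z$ for the tuple of the pairs $(x_i,z_i)$.

\begin{lemma}
\label{lemma:composition}
Let $\rho$ be a game relation, and let all structures be coloured.
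\begin{enumerate}
\item If $(X,\vec x)\mathrel\rho(Y,\vec y)$, then $(X\times Z,\vec x\otimes\vec z)\mathrel\rho(Y\times Z,\vec y\otimes\vec z)$ for every tuple $\vec z$ in $Z$ with the same colours as $\vec x$.
\item If $(X,\vec x)\mathrel\rho(Y,\vec y)$, then $(X[P],\vec x\otimes\vec p)\mathrel\rho(Y[P],\vec y\otimes\vec p)$ whenever $p_i\in P_{c(x_i)}$ for all $i$.
This holds even if positions are added as unary predicates.
\item Let $X$ and $Y$ be the sums of $U$-structures $X_i$ and $Y_i$ over the same index set.
If $(X_i,\pi_i(\vec x))\mathrel\rho(Y_i,\pi_i(\vec y))$ for all $i$, then $(X,\vec x)\mathrel\rho(Y,\vec y)$.
\end{enumerate}
\end{lemma}

We next turn $B$ into a coloured structure.
A pair $(a,b)$ is \emph{$j$-good} if $(A,a)\To_{nj}(B,b)$.
A homomorphism $g$ from a coloured structure to $B$ is \emph{$j$-good} if all pairs $(c(x),g(x))$ are $j$-good.
We write $\vec u$ for an enumeration of $U$.

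\begin{lemma}
\label{lemma:colouring}
Let $\beta\colon U\to B$ satisfy $(A,\vec u)\To_{i+nj}(B,\beta(\vec u))$.
There is a $U$-structure $C$ with a $j$-good homomorphism to $B$ that extends $\beta$, such that $(A,\vec w)\To_i(C,\vec w)$ for every tuple $\vec w$ over $U$.
\end{lemma}
\begin{proof}
Let $C$ consist of the $j$-good pairs $(a,b)$ such that $b=\beta(a)$ if $a\in U$.
Facts are defined componentwise.
The first projection is the colouring, and the second is the homomorphism to $B$.

Suppose that $(A,\vec u\,\vec x)\To_{i'+nj}(B,\beta(\vec u)\,\vec y)$.
Every entry of $\vec x\otimes\vec y$ lies in $C$, because entries can be dropped and equalities with $\vec u$ are preserved.
We get $(A,\vec x)\To_{i'}(C,\vec x\otimes\vec y)$ by induction on $i'$, pairing each chain in $A$ with its answer in $B$.
Now take $i'=i$, $\vec x=\vec w$, and $\vec y=\beta(\vec w)$.
\qed
\end{proof}

\subsection{Neutralising Negation on Single Nodes}

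We construct a decoration that fixes the truth values of all tests, whatever structure it is attached to.
A test without free variables is regarded as a property of each element.
If its truth value depends only on positions, then it has the same value in any two decorated structures that share a position.
All decorated structures that we compare do share one.

\begin{lemma}
\label{lemma:tests}
For every $j\geq0$ there is a decoration $P$ such that:
\begin{enumerate}
\item The truth value of a test of depth less than $j$ at an element of $X[P]$ depends only on the position of that element, and not on the coloured structure $X$.
\item Every $j$-good homomorphism $X\to B$ extends to a homomorphism $X[P]\to B$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j=0$, let each $P_a$ be a single element without facts.
Assume now that $P$ works for $j$.

Let $a\in A$.
For each $b$ such that $(a,b)$ is $(j+1)$-good, Lemma~\ref{lemma:colouring} yields an $\{a\}$-structure $C_{a,b}$ with $(A,a)\To_n(C_{a,b},a)$ and a $j$-good homomorphism to $B$ that maps $a$ to $b$.
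Let $Y_a$ be the product of all these structures, or $A$ if there are none, with root $a$.
By Lemma~\ref{lemma:composition}(1) and transitivity,
\begin{equation}
\label{equation:pendant}
(A,a)\To_n(Y_a,a).
\end{equation}
We put $P'_a=Y_a[P]$.
Then $X[P']=X[Y][P]$, where $Y=(Y_a)_{a\in A}$.

For Item~2, let $g\colon X\to B$ be $(j+1)$-good.
We extend $g$ to the copy of $Y_{c(x)}$ at $x$ by projecting to the factor $C_{c(x),g(x)}$ and mapping this factor to $B$.
The result is a $j$-good homomorphism on $X[Y]$, which extends to $X[Y][P]$ by induction.

For Item~1, the position of an element with respect to $P'$ determines its position with respect to $P$.
So only tests of depth exactly $j$ need an argument.
Let $x\in X$ have colour $a$, and let $y$ belong to the copy of $Y_a$ at $x$.
Fixing this copy and sending all other elements to their colours is a homomorphism from $X[Y]$ to the sum $Y_a+A$ of $\{a\}$-structures.
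Therefore
\[
(X[Y],y)\To_n(Y_a+A,y)\To_n(Y_a+Y_a,y)\To_n(Y_a,y).
\]
The second step uses~\eqref{equation:pendant} and Lemma~\ref{lemma:composition}(3), and the third folds the two summands together.
Conversely, $(Y_a,y)\To_n(X[Y],y)$ by inclusion.

By Lemma~\ref{lemma:composition}(2), the pointed structures $(X[Y][P],(y,p))$ and $(Y_a[P],(y,p))$ are related by $\To_n$ in both directions, with positions for $P$ respected.
A test of depth $j$ is built positively from atoms and negated tests of smaller depth, and the latter are determined by these positions.
By Lemma~\ref{lemma:games}(3), the test has the same truth value in both pointed structures.
The second of them depends only on the position for $P'$.
\qed
\end{proof}

\subsection{A Parity Construction}

The remaining layers of a tame formula correspond to the game relations
\[
\sigma=\Sym(\To_n),\qquad {\approx_0}=\Sym(\Ch^n(\sigma)),\qquad {\approx_{r+1}}=\Bij(\approx_r).
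\]
All of them are symmetric.

\begin{lemma}
\label{lemma:parity}
Let $\beta\colon U\to B$ satisfy $(A,\vec u)\To_{r+2n+nt}(B,\beta(\vec u))$.
There are $U$-structures $X$ and $X'$ such that:
\begin{enumerate}
\item There is a colour-preserving homomorphism $A\to X$.
\item There is a $t$-good homomorphism $X'\to B$ that extends $\beta$.
\item $(X,\vec w)\approx_r(X',\vec w)$ for every tuple $\vec w$ over $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $r$, for all $U$ and $\beta$ at once.

\smallskip\noindent\emph{Base case.}
Take $C$ from Lemma~\ref{lemma:colouring} with $i=2n$ and $j=t$.
If $(A,\vec x)\To_n(C,\vec y)$, then the colouring of $C$ maps $\vec y$ to $\vec x$, so the pair belongs to $\sigma$.
Since $\To_{2n}$ equals $\Ch^n(\To_n)$, it follows that
\begin{equation}
\label{equation:base}
(A,\vec w)\mathrel{\Ch^n(\sigma)}(C,\vec w)\qquad\text{for every tuple $\vec w$ over $U$.}
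\end{equation}
Let $N=2kn$.
Let $X$ be the sum of $A$ and $N$ copies of $C$, and let $X'$ be the sum of $N+1$ copies of $C$.
Items~1 and~2 are clear.
By~\eqref{equation:base} and Lemma~\ref{lemma:composition}(3), we have $(X,\vec w)\mathrel{\Ch^n(\sigma)}(X',\vec w)$.

For the other direction, say that a tuple \emph{meets} a summand if it has an entry in that summand outside $U$.
Call $\vec y$ in $X'$ and $\vec x$ in $X$ \emph{aligned} if some injection from the summands met by $\vec y$ to the copies of $C$ in $X$ carries $\vec y$ to $\vec x$, with $U$ fixed.
We claim that $(X',\vec y)\mathrel{\Ch^i(\sigma)}(X,\vec x)$ if the tuples are aligned and $\vec y$ meets at most $N-2ki$ summands.

For $i=0$, extend the injection to a bijection between all summands.
The copy of $C$ that is matched with $A$ is not met, so the projections to these two summands are equal tuples over $U$.
They are related by $\sigma$ because of~\eqref{equation:base}, and Lemma~\ref{lemma:composition}(3) applies.

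For $i>0$, consider a chain $\vec c_0,\dots,\vec c_m$ in $X'$.
First extend the injection to the summands met by $\vec c_0$.
Then, for $\ell=1,\dots,m$, restrict the current injection to the summands met by $\vec y\,\vec c_{\ell-1}$ and extend it to those met by $\vec c_\ell$.
There is always room, since $\vec y\,\vec c_{\ell-1}\vec c_\ell$ meets at most $N-2k(i-1)$ summands.
The images $\vec d_\ell$ of the tuples $\vec c_\ell$ form a chain in $X$, and $\vec y\,\vec c_{\ell-1}\vec c_\ell$ is aligned with $\vec x\,\vec d_{\ell-1}\vec d_\ell$.
The claim follows by induction.
Its instance $i=n$ and $\vec x=\vec y=\vec w$ completes Item~3.

\smallskip\noindent\emph{Induction step.}
Assume the hypothesis of the lemma for $r+1$.
For each $v\in A$, one round of the game extends $\beta$ to $U\cup\{v\}$ so that the hypothesis holds for $r$.
Let $X_v$ and $X'_v$ be the resulting $(U\cup\{v\})$-structures.
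For $S\subseteq A$ put
\[
Z_S=\prod_{v\in S}X'_v\times\prod_{v\in A\setminus S}X_v,
\]
and form the following sums of $U$-structures:
\[
X=\sum_{|S|\text{ even}}Z_S,\qquad X'=\sum_{|S|\text{ odd}}Z_S.
\]
Item~1 holds because $A$ maps to every $X_v$, and hence to $Z_\emptyset$.
If $|S|$ is odd, then $Z_S$ has a factor $X'_v$, and through this factor a $t$-good homomorphism to $B$ that extends $\beta$.
These homomorphisms agree on $U$, which gives Item~2.

For Item~3, fix $v\in A$ and write $S^v$ for the symmetric difference of $S$ and $\{v\}$.
The products $Z_S$ and $Z_{S^v}$ differ only in the factor with index $v$.
In both, this factor has exactly one element of each colour in $U\cup\{v\}$.
Thus the two products have the same elements of these colours.
By the induction hypothesis and Lemma~\ref{lemma:composition}(1),
\begin{equation}
\label{equation:flip}
(Z_S,\vec z)\approx_r(Z_{S^v},\vec z)\qquad\text{for every tuple $\vec z$ with colours in $U\cup\{v\}$.}
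\end{equation}
Let $f\colon X\to X'$ fix $U$ and send each element of $Z_S$ of a colour $v\notin U$ to the same element of $Z_{S^v}$.
This map is a bijection.

Let $x\in X$ have colour $v$.
We match every summand $Z_S$ of $X$ with the summand $Z_{S^v}$ of $X'$.
The projections of $\vec w\,x$ and $\vec w\,f(x)$ to matched summands are equal tuples with colours in $U\cup\{v\}$.
By~\eqref{equation:flip} and Lemma~\ref{lemma:composition}(3), we obtain $(X,\vec w\,x)\approx_r(X',\vec w\,f(x))$.
Dropping the last entry gives $(X,\vec w)\approx_r(X',\vec w)$ as well.
Hence $(X,\vec w)\approx_{r+1}(X',\vec w)$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{theorem:formulas-to-games}]
Let $d=1+3n+nt$, which depends only on $\varphi$.
Suppose that $A\models\varphi(\vec a)$ and $(A,\vec a)\To_d(B,\vec b)$.
We use one round to append an arbitrary element to $\vec a$, and let $U$ be the non-empty set of entries.
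Since equalities are preserved, the resulting position defines a map $\beta\colon U\to B$ with $\beta(\vec a)=\vec b$.
Take $X$ and $X'$ from Lemma~\ref{lemma:parity} with $r=n$, and $P$ from Lemma~\ref{lemma:tests} with $j=t$.
By Lemma~\ref{lemma:composition}(2),
\[
(A,\vec a)\longrightarrow(X[P],\vec a)\approx_n(X'[P],\vec a)\longrightarrow(B,\vec b),
\]
where the arrows are homomorphisms and $\approx_n$ respects positions.

Between $X[P]$ and $X'[P]$, in either direction, $\To_0$ preserves all tests and their negations by Lemma~\ref{lemma:tests}.
By Lemma~\ref{lemma:games}(3), the relation $\To_n$ preserves the basic subformulas of $\varphi$, so $\sigma$ also preserves their negations.
By the same lemma, $\Ch^n(\sigma)$ preserves the patterns in $\varphi$, so $\approx_0$ preserves them and their negations.
Finally, $\varphi$ is built from patterns by Boolean connectives and at most $n$ nested quantifiers, and each application of $\Bij$ handles one level of quantifiers.
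Hence the two middle structures agree on $\varphi(\vec a)$.
Closure under homomorphisms yields $B\models\varphi(\vec b)$.
\qed
\end{proof}

\section{From Chain Games to Positive Formulas}
\label{section:games-to-formulas}

Closure under $\To_d$ alone does not imply definability.
For every set $L$ of positive integers, the query ``some walk from $x$ to $y$ has its length in $L$'' is closed under $\To_1$, and there are uncountably many such queries.
MSO-definability removes this obstacle.

\begin{theorem}
\label{theorem:games-to-formulas}
Every MSO-definable query that is closed under $\To_d$ for some $d$ is defined by a positive $\TC^k$ formula.
\end{theorem}

We fix such a query $\Q$.
It is closed under homomorphisms by Lemma~\ref{lemma:games}(2).

\subsection{A Semigroup of Conjunctive Queries}

\begin{definition}
A CQ $\gamma(\vec w)$ of the same arity as $\Q$ is \emph{sound} if every pointed structure that satisfies it belongs to $\Q$.
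Let $\alpha$ and $\alpha'$ be CQs with free variables among $\vec z=z_1,\dots,z_j$.
We write $\alpha\equiv\alpha'$ if, for every CQ $\kappa(\vec w,\vec z)$, the CQ $\exists\vec z.(\kappa\wedge\alpha)$ is sound exactly when $\exists\vec z.(\kappa\wedge\alpha')$ is.
The classes of $\equiv$ are the \emph{$j$-types}.
\end{definition}

\begin{lemma}
\label{lemma:types}
For each $j$ there are finitely many $j$-types. Moreover:
\begin{enumerate}
\item Logically equivalent CQs have the same type.
If $\alpha\equiv\alpha'$, then replacing an instance of $\alpha$ in a CQ by the same instance of $\alpha'$ does not change its type.
\item A non-empty conjunction of CQs of type $\tau$ has type $\tau$.
\item If $\alpha\models\alpha'\models\alpha''$ and $\alpha\equiv\alpha''$, then $\alpha\equiv\alpha'$.
\item A CQ that has the type of a sound CQ is sound.
\end{enumerate}
\end{lemma}

Fix $j$, and consider formulas with free variables among $\vec z\,\vec x\,\vec y$, where $\vec x$ and $\vec y$ have length $k$.
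Leaving $\vec z$ implicit, we define
\begin{align*}
(\alpha\cdot\alpha')(\vec x,\vec y)&=\exists\vec v.\,\alpha(\vec x,\vec v)\wedge\alpha'(\vec v,\vec y),\\
\alpha^\sharp(\vec x,\vec y)&=\exists\vec v.\,\alpha(\vec x,\vec v)\wedge\alpha(\vec v,\vec v)\wedge\alpha(\vec v,\vec y),
\end{align*}
and we write $\alpha^+$ for the closure of $\alpha$.
By Lemma~\ref{lemma:types}, the $(j+2k)$-types form a finite semigroup $M$ under $\cdot$, and $\sharp$ is well defined on $M$.

\begin{lemma}
\label{lemma:sharp}
If $e\in M$ is idempotent, then $e^\sharp=e\,e^\sharp=e^\sharp e=e^\sharp e^\sharp$.
\end{lemma}
\begin{proof}
Let $\alpha$ have type $e$.
The CQ $\alpha\cdot\alpha^\sharp$ results from $\alpha^\sharp$ by replacing its first conjunct with an instance of $\alpha\cdot\alpha\equiv\alpha$.
So $e\,e^\sharp=e^\sharp$, and symmetrically $e^\sharp e=e^\sharp$.
Next, $\alpha^\sharp\models\alpha^\sharp\cdot\alpha^\sharp$, as we can use the witness $\vec v$ for every quantified tuple.
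Also $\alpha^\sharp\cdot\alpha^\sharp\models\alpha^\sharp\cdot\alpha\cdot\alpha$, and the latter CQ has type $e^\sharp$.
Now apply Lemma~\ref{lemma:types}(3).
\qed
\end{proof}

\begin{definition}
Let $N\geq2$.
An \emph{$N$-round} cuts a non-empty word over $M$ into non-empty factors and replaces each factor by one letter.
Each factor must either have length at most $N$, in which case it is replaced by its product, or consist of more than $N$ copies of one idempotent $e$, in which case it is replaced by $e^\sharp$.
\end{definition}

The next lemma is a form of the factorisation theorem for stabilisation semigroups~\cite{colcombet}.
The appendix derives it from Lemma~\ref{lemma:sharp} and Simon's theorem~\cite{simon}.

\begin{lemma}
\label{lemma:rounds}
There is a number $h$, depending only on $M$, such that for every $N\geq2$, every non-empty word over $M$ reduces to a single letter in $h$ many $N$-rounds.
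\end{lemma}

\subsection{An Inductive Construction of Positive Formulas}

The construction works with two CQs of the same type.
One holds in the given structure and is detected by a fixed formula.
The other need not hold there, but it can answer chains of every length.

\begin{lemma}
\label{lemma:formulas}
For all $d$ and $j$ there are positive formulas $\theta_\tau(\vec z)$, one for each $j$-type $\tau$, such that every pointed structure $(A,\vec a)$ with $|\vec a|=j$ satisfies the following:
\begin{enumerate}
\item If $A\models\theta_\tau(\vec a)$, then $A\models\alpha(\vec a)$ for some CQ $\alpha$ of type $\tau$.
\item There are a type $\tau$ with $A\models\theta_\tau(\vec a)$ and a CQ $\alpha$ of type $\tau$ such that $B\models\alpha(\vec b)$ implies $(A,\vec a)\To_d(B,\vec b)$, for all $(B,\vec b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $d$, for all $j$ at once.
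For $d=0$, let $\theta_\tau$ be the disjunction of the quantifier-free CQs of type $\tau$, of which there are finitely many up to equivalence.
For Item~2, take the conjunction of all atoms and equalities that hold of $\vec a$.

For the step from $d$ to $d+1$, let $M$ be the semigroup of $(j+2k)$-types and take $h$ from Lemma~\ref{lemma:rounds}.

\smallskip\noindent\emph{The formulas.}
For $s\in M$, let $\psi^0_s$ be the formula given by the induction hypothesis.
We define $\psi^{i+1}_s$ as the disjunction of
\begin{itemize}
\item all formulas $\psi^i_{s_1}\cdot\ldots\cdot\psi^i_{s_\ell}$ with $\ell\geq1$ and $s_1\cdots s_\ell=s$, and
\item all formulas $((\psi^i_e)^+)^\sharp$ with $e$ idempotent and $e^\sharp=s$.
\end{itemize}
The first part is an infinite disjunction, but it ranges over a regular language of non-empty words.
Take an expression for this language that uses union, concatenation, and non-empty iteration.
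Reading these operators as $\vee$, $\cdot$, and $^+$ gives an equivalent positive formula.
By induction on $i$ and Lemma~\ref{lemma:types}(1), wherever $\psi^i_s$ holds, some CQ of type $s$ holds.

For a non-empty set $T\subseteq M$, let $\tau_T$ be the type of $\bigwedge_{s\in T}\exists\vec x\,\vec y.\,\gamma_s$, where $\gamma_s$ is any CQ of type $s$.
This type does not depend on the choice of the $\gamma_s$.
We put
\[
\theta_\tau=\bigvee_{T\,:\,\tau_T=\tau}\ \bigwedge_{s\in T}\exists\vec x\,\vec y.\,\psi^h_s.
\]
Item~1 follows.

\smallskip\noindent\emph{The CQ for Item 2.}
Fix $(A,\vec a)$ and let $N=|A|^k+1$.
For $k$-tuples $\vec c$ and $\vec c\,'$ in $A$, apply Item~2 of the induction hypothesis to $(A,\vec a\,\vec c\,\vec c\,')$.
It yields a type $s(\vec c,\vec c\,')$ and a CQ $\alpha_{\vec c,\vec c\,'}$ of this type.
The \emph{word} of a chain $\vec c_0,\dots,\vec c_m$ in $A$ has the letters $s(\vec c_0,\vec c_1),\dots,s(\vec c_{m-1},\vec c_m)$.

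Let $\gamma^0_s$ be the conjunction of an arbitrary CQ of type $s$ and all $\alpha_{\vec c,\vec c\,'}$ of type $s$.
Let $\gamma^{i+1}_s$ be the conjunction of
\begin{itemize}
\item all CQs $\gamma^i_{s_1}\cdot\ldots\cdot\gamma^i_{s_\ell}$ with $1\leq\ell\leq N$ and $s_1\cdots s_\ell=s$, and
\item all CQs $(\gamma^i_e)^\sharp$ with $e$ idempotent and $e^\sharp=s$.
\end{itemize}
These conjunctions are finite and non-empty.
By Lemma~\ref{lemma:types}(2), each $\gamma^i_s$ is a CQ of type $s$.

We claim that, if the word of $\vec c_0,\dots,\vec c_m$ reduces to $s$ in $i$ many $N$-rounds, then:
\begin{itemize}
\item[(a)] $A\models\psi^i_s(\vec a,\vec c_0,\vec c_m)$.
\item[(b)] Whenever $B\models\gamma^i_s(\vec b,\vec d,\vec d\,')$, there is a chain $\vec d_0,\dots,\vec d_m$ from $\vec d$ to $\vec d\,'$ with $(A,\vec a\,\vec c_{p-1}\vec c_p)\To_d(B,\vec b\,\vec d_{p-1}\vec d_p)$ for all $1\leq p\leq m$.
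\end{itemize}
For $i=0$ we have $m=1$, and both statements hold by the choice of $s(\vec c_0,\vec c_1)$ and $\alpha_{\vec c_0,\vec c_1}$.
For $i>0$, let $s_1,\dots,s_\ell$ be the letters before the last round.
They split the chain into $\ell$ consecutive subchains, to which the claim for $i-1$ applies.
If $\ell\leq N$, then $s=s_1\cdots s_\ell$, and both statements follow by concatenation.

Otherwise, all these letters equal an idempotent $e$, and $s=e^\sharp$.
There are $\ell-1>|A|^k$ places where two subchains meet, so the same tuple $\vec c$ occurs at two of them.
Thus $(\psi^{i-1}_e)^+$ leads from $\vec c_0$ to $\vec c$, from $\vec c$ to $\vec c$, and from $\vec c$ to $\vec c_m$.
This proves~(a).
For~(b), the conjunct $(\gamma^{i-1}_e)^\sharp$ provides a tuple $\vec v$ in $B$ such that $\gamma^{i-1}_e$ holds from $\vec d$ to $\vec v$, from $\vec v$ to $\vec v$, and from $\vec v$ to $\vec d\,'$.
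We answer the first subchain from $\vec d$ to $\vec v$, the last from $\vec v$ to $\vec d\,'$, and each of the others from $\vec v$ to $\vec v$.
The claim is proved.

Let $T$ be the set of letters to which the word of some chain in $A$ reduces in $h$ many $N$-rounds.
By~(a), we have $A\models\theta_{\tau_T}(\vec a)$.
The CQ $\alpha=\bigwedge_{s\in T}\exists\vec x\,\vec y.\,\gamma^h_s$ has type $\tau_T$.
Suppose that $B\models\alpha(\vec b)$.
By Lemma~\ref{lemma:rounds}, the word of every chain in $A$ reduces to a letter of $T$, so by~(b) the chain has an answer in $B$.
Dropping entries also gives $(A,\vec a)\To_d(B,\vec b)$.
Hence $(A,\vec a)\To_{d+1}(B,\vec b)$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{theorem:games-to-formulas}]
Apply Lemma~\ref{lemma:formulas} with $j$ the arity of $\Q$.
Let $\theta$ be the disjunction of the $\theta_\tau$ over all types $\tau$ of sound CQs.
By Item~1 and Lemma~\ref{lemma:types}(4), every pointed structure that satisfies $\theta$ belongs to $\Q$.
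Conversely, let $(A,\vec a)\in\Q$, and take $\tau$ and $\alpha$ from Item~2.
Since $\Q$ is closed under $\To_d$, the CQ $\alpha$ is sound.
So $\theta_\tau$ is a disjunct of $\theta$, and it holds of $\vec a$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{theorem:main}]
Theorem~\ref{theorem:formulas-to-games} leads from Item~1 to Item~2, and Theorem~\ref{theorem:games-to-formulas} from Item~2 to Item~3.
Positive formulas are tame.
For $k=1$, Item~1 implies MSO-definability.
\qed
\end{proof}

\section{From Core GQL Rewritings to Positive Rewritings}
\label{section:rewritings}

We fix a finite signature of unary and binary predicates.
A non-empty fact set is a structure whose elements are the constants that occur in it.
It is also a labelled graph without property values, with one edge for each binary fact.

A path pattern of Core GQL~\cite{core-gql} is built from node and edge patterns by concatenation, union, conditions, and repetition.
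The variables of a repeated subpattern are local to one iteration.
Queries have the power of relational algebra over the tables of matches.

\begin{proposition}
\label{proposition:gql}
Over fact sets, every Core GQL query that returns tuples of nodes is equivalent to a tame $\TC^1$ formula.
\end{proposition}
\begin{proof}
We represent an edge variable by two node variables and a case distinction on its predicate.
A path pattern becomes a formula with two additional variables for its endpoints.
Concatenation and union translate into $\exists$, $\wedge$, and $\vee$.
Bounded repetition is unfolded, and unbounded repetition needs one unary closure.
Without property values, a condition is a Boolean combination of atoms, in which we push negation down to the atoms.
The resulting formula is a pattern in our sense.
Relational algebra adds only FO operators outside all closures.
\qed
\end{proof}

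A \emph{rule query} consists of a finite set $\mathcal R$ of existential rules without constants or equality, and a unary predicate $\FP{A}$.
Its answers on a fact set $\mathcal F$ are the constants $a$ of $\mathcal F$ with $\mathcal R\cup\mathcal F\models\FP{A}(a)$.
A \emph{rewriting} is a formula that has the same answers on every fact set over our signature.
We extend a rule query to all structures by evaluating it on their facts.
The resulting query is closed under homomorphisms.

\begin{corollary}
\label{corollary:rules}
Every rule query that has a Core GQL rewriting, or more generally a tame $\TC^1$ rewriting, has a positive $\TC^1$ rewriting.
\end{corollary}
\begin{proof}
By Proposition~\ref{proposition:gql}, we may start from a tame formula.
We restrict its free variables, quantifiers, and closures to elements that occur in a fact.
This condition is positive, so the formula remains tame.
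It now defines the extended query on all structures, and Theorem~\ref{theorem:main} applies.
\qed
\end{proof}

\begin{corollary}
\label{corollary:horn}
For every $k\geq1$ and every \Horn{} rule query, the following are equivalent: it has a tame $\TC^k$ rewriting; it has a positive $\TC^k$ rewriting; it is closed under $\To_d$ for some $d$.
\end{corollary}
\begin{proof}
The rules can be replaced by Datalog rules with unary heads~\cite[Theorem~1]{cgm}, so the query is MSO-definable.
Now argue as for Corollary~\ref{corollary:rules}.
\qed
\end{proof}

Thus, to prove that a \Horn{} query has no Core GQL formulation, it suffices to give, for $k=1$ and each $d$, an answer and a non-answer related by $\To_d$.
No reasoning about negation is required.

Over fact sets, positive formulas of unrestricted arity have the expressive power of linear Datalog.
Indeed, a linear program is a finite automaton whose transitions are CQs, so Kleene's theorem turns it into a positive formula.
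Conversely, a linear program can evaluate a positive formula from left to right, storing the variables in scope in its intensional predicates.
This gives a decision procedure for the Description Logic $\mathcal{EL}$.

\begin{corollary}
Deciding whether an ontology-mediated query, given by an $\mathcal{EL}$ ontology, a data signature, and a CQ, has a tame $\TC^k$ rewriting for some $k$ is \textsc{ExpTime}-complete.
\end{corollary}
\begin{proof}
These queries are definable in monadic disjunctive Datalog~\cite{obda}, so they are MSO-definable and closed under homomorphisms.
As above, Theorem~\ref{theorem:main} shows that a tame rewriting exists exactly when a linear Datalog rewriting does.
The latter problem is \textsc{ExpTime}-complete~\cite{lutz-sabellek}.
\qed
\end{proof}

\section{Related Work}
\label{section:related}

Carral, Gruson, and Mani\`ere~\cite{cgm} rewrite a class of \Horn{} queries into unions of conjunctive two-way regular path queries.
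Arpasi, Bednarczyk, and Ortiz~\cite{abo} rewrite a stratified fragment of $\mathcal{ELI}$ into nested path queries, and L\"ohnert et al.~\cite{loehnert} study rewritings into GQL over property graphs.
Lutz and Sabellek~\cite{lutz-sabellek} characterise linear Datalog rewritability for $\mathcal{EL}$.
Our result is complementary: it extends lower bounds against positive transitive closure formulas to tame formulas.

Homomorphism preservation in the finite is due to Rossman for FO logic~\cite{rossman08,rossman25}, and our proof does not use his theorem.
Feder and Vardi~\cite{feder-vardi} remove inequalities and negated input atoms from homomorphism-closed Datalog programs.
Their programs are existential, whereas tame formulas may negate recursive subformulas and alternate quantifiers.
The counterexample of Dawar and Kreutzer~\cite{dawar-kreutzer} shows that preservation fails for least fixed-point logic.
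Bodirsky, Kn\"auer, and Rudolph~\cite{bkr} characterise the MSO queries that are definable in Datalog, and our types follow their use of a finite congruence for homomorphism-closed classes.
Positive $\TC^1$ formulas are studied in~\cite{nest}, and the regular queries of~\cite{regular-queries} correspond to closures without outer variables.
Basic formulas are close to the unary negation fragment of transitive closure logic considered in~\cite{gntc}.

Several of our tools are adapted from elsewhere.
The operator $\Ch$ is a length-preserving variant of Gr\"adel's game for transitive closure logic~\cite{graedel}, and $\Bij$ is Hella's bijective game~\cite{hella}.
Lemma~\ref{lemma:composition} is a composition lemma in the style of Feferman and Vaught~\cite{makowsky}.
The contrast between even and odd subsets in Lemma~\ref{lemma:parity} is in the spirit of Cai, F\"urer, and Immerman~\cite{cfi}, whose construction underlies the proof in~\cite{rossman25}.
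The operation $\sharp$ plays the part of stabilisation in the theory of distance automata~\cite{leung,colcombet}; here it records that a long chain must contain a cycle.

\section{Conclusions and Future Work}
\label{section:conclusions}

Over finite structures, negation can be removed from every homomorphism-closed tame $\TC^1$ formula, and from every homomorphism-closed tame $\TC^k$ formula that defines an MSO query.
In particular, positive $\TC^1$ formulas can express every rule query that Core GQL can express over fact sets.

Four questions remain open here.
First, we do not know whether tameness can be dropped; Lemma~\ref{lemma:tests} relies on attaching structures at single elements.
Second, we do not know whether MSO-definability is needed for $k\geq2$.
Third, the positive formula may use outer variables even if the given formula does not, so we have not shown that a Core GQL rewriting can be replaced by a regular query.
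Fourth, Corollary~\ref{corollary:horn} is a characterisation, and we have not turned it into a decision procedure.
Our results also make no claim about further features of the GQL standard, such as property values, lists, and path restrictors.

\appendix

\section{Proofs of Section~\ref{section:preliminaries}}

\begin{proof}[of Lemma~\ref{lemma:games}]
The properties in Item~1 hold for $\To_0$ and pass through each operator.
For transitivity, compose the answers to chains, or the bijections.
For changes of the entries, reuse the same answers or bijections.
For Item~2, answer every chain with its image under $h$.

For Item~3, we use induction on the formula, for all $n$ at once.
Atoms and members of $\Phi$ are preserved because $\Ch^n(\rho)\subseteq\rho\subseteq{\To_0}$.
Conjunction and disjunction are immediate.
For an existential quantifier, play a chain that contains the witness and apply the induction hypothesis for $n-1$.
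For a closure, play a witnessing chain.
By the induction hypothesis, every step of the answer satisfies the body under the corresponding values of the outer variables.
The two ends of the witnessing chain consist of entries of $\vec x$.
Since equalities are preserved at the first and the last step, the ends of the answer consist of the corresponding entries of $\vec y$.
\qed
\end{proof}

\section{Proofs of Section~\ref{section:formulas-to-games}}

\begin{proof}[of Lemma~\ref{lemma:composition}]
We use induction on the construction of $\rho$.
The case of $\Sym$ follows by applying the induction hypothesis in both directions.

\emph{Items 1 and 2.}
Consider $\To_0$.
In a product, facts and equalities are evaluated componentwise, so they are preserved.
A fact of $X[P]$ is either a fact of $X$ on roots, or a fact of some $P_a$ on elements with equal first components.
Both kinds are preserved, and so are equalities and positions.
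For $\Ch$, answer the first components of a chain as in the game from $X$ to $Y$, and keep the second components.
The resulting pairs are elements of the target because colours are respected.
For $\Bij$, apply the given bijection to first components.

\emph{Item 3.}
Consider $\To_0$.
If an entry $x_\ell$ lies in $X_i\setminus U$, then $\pi_i(y_\ell)$ has the colour of $x_\ell$, so $y_\ell\in Y_i\setminus U$.
If $x_\ell\in U$, then $\pi_i(y_\ell)=x_\ell$ for every $i$, so $y_\ell=x_\ell$.
Every fact or equality among entries of $\vec x$ lies within one summand $X_i$.
The map $\pi_i$ fixes these entries and the corresponding entries of $\vec y$, so the fact or equality is preserved.

For $\Ch$, project a chain in $X$ to every $X_i$ and take an answer in every $Y_i$.
We answer each occurrence of an element of $X_i\setminus U$ as in $Y_i$, and each element of $U$ by itself.
Colours force every answer in every $Y_i$ to fix $U$.
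Hence the combined chain projects to the chosen answer in each $Y_i$, and the induction hypothesis applies to each step.
For $\Bij$, the bijections $X_i\to Y_i$ fix $U$ for the same reason.
Their union is a bijection $X\to Y$ that commutes with the projections, and the induction hypothesis applies again.
\qed
\end{proof}

\section{Proofs of Section~\ref{section:games-to-formulas}}

\begin{proof}[of Lemma~\ref{lemma:types}]
The \emph{canonical structure} of a CQ has as elements its variables modulo its equalities, together with one isolated element.
Its facts are the relational atoms, and it is pointed at the free variables.
Since $\Q$ is closed under homomorphisms, a CQ is sound exactly when its canonical structure belongs to $\Q$.

Let $q$ be the quantifier rank of an MSO formula that defines $\Q$.
We use the following standard facts~\cite{makowsky}.
For a fixed signature and tuple length, pointed structures have finitely many MSO theories of rank $q$.
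Moreover, this theory is compositional under disjoint union, identification of distinguished elements, and removal of entries from the distinguished tuple.
Up to an additional isolated element, these operations build the canonical structure of $\exists\vec z.(\kappa\wedge\alpha)$ from those of $\kappa$ and $\alpha$.
So CQs whose canonical structures have the same theory of rank $q$ have the same type, and there are finitely many $j$-types.

For Item~1, soundness is invariant under logical equivalence.
A CQ with a marked instance of $\alpha$, placed in any context $\kappa$, is equivalent to $\exists\vec z.(\kappa'\wedge\alpha)$ for a CQ $\kappa'$ that does not depend on $\alpha$.
This proves the statement about replacement.
Item~2 follows because $\alpha\equiv\alpha'$ implies $\alpha\wedge\alpha'\equiv\alpha\wedge\alpha\equiv\alpha$.
For Item~3, soundness in a given context passes from $\alpha''$ to $\alpha'$ and from $\alpha'$ to $\alpha$ by entailment, and from $\alpha$ to $\alpha''$ by assumption.
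For Item~4, let $\kappa$ state that $\vec w=\vec z$.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lemma:rounds}]
We use two facts about a finite semigroup $M$.
The first is Simon's theorem~\cite{simon}: there is a number $g$ such that every non-empty word over $M$ has a factorisation tree of height at most $g$.
The leaves of this tree are the letters, and each inner node either has two children or has children whose factors all have the same idempotent product.

The second fact concerns $\mathcal J$-classes, the classes of elements that generate the same two-sided ideal.
If $e$ and $ef$ lie in one $\mathcal J$-class, then they generate the same right ideal.
It follows that idempotents $e$ and $f$ in one $\mathcal J$-class with $f=ef=fe$ are equal.
Indeed, $e$ then lies in the right ideal of $f$, so $e=fe=f$.

Fix $N\geq2$.
Disjoint factors can be reduced in parallel, and a round may leave letters unchanged.
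We show that every non-empty word over an ideal $I$ with $i$ many $\mathcal J$-classes reduces to one letter in $i(g+2)$ rounds.
The lemma then holds with $h=|M|(g+2)$.

The statement is vacuous for the empty ideal.
Otherwise, let $J$ be a maximal $\mathcal J$-class in $I$.
Then $I'=I\setminus J$ is an ideal, possibly empty.
Call a word \emph{falling} if it reduces to a single letter of $I'$ in $g$ rounds.

We first show that a non-empty word over $I$ with no falling factor reduces to its product in $g$ rounds.
We process its factorisation tree from the leaves, one level per round.
A node with at most $N$ children is replaced by their product.
A node with more than $N$ children, all with the idempotent product $e\in I$, is replaced by $e^\sharp$.
We have $e^\sharp=e\,e^\sharp\in I$, and $e^\sharp\notin I'$ because the factor at this node is not falling.
Hence $e^\sharp\in J$, and also $e\in J$ since $I'$ is an ideal.
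By Lemma~\ref{lemma:sharp} and the second fact, $e^\sharp=e$.
So this node, too, is replaced by its product.

Now take any non-empty word over $I$.
If it has a falling factor, cut off the shortest prefix that has one.
This prefix has the form $uv$, where $v$ is falling and the possibly empty word $u$ has no falling factor.
It reduces to a letter of $I'$ in $g+1$ rounds.
We repeat this on the rest of the word until the remainder has no falling factor.
After $g+1$ parallel rounds, we have a word over $I'$ followed by at most one further letter.
The induction hypothesis for $I'$ and one last round reduce it to a single letter.
\qed
\end{proof}

\end{document}
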